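\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{A short proof of Wilks' theorem for the empirical likelihood test of community structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Signed triangles can be used to test whether a weighted network has communities. Yuan, Hossain and Shang showed that the empirical likelihood statistic built from them has a chi-square limit under the null hypothesis. Most of their proof is a term-by-term analysis of the error caused by estimating the degree parameters. We give a short proof in which one counting argument bounds all of these terms. It also gives the null limit of the Weighted Signed-Triangle statistic and the consistency of both tests.
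\end{abstract}

\section{Introduction}

A weighted network records how strongly each pair of nodes interacts. It has community structure if the nodes split into groups whose internal connections differ systematically from the connections between groups. Before looking for such groups, one would like to test whether there are any.

Small subgraph counts are a common basis for such tests \cite{GL17,JKL21}. The Signed-Triangle statistic of Jin, Ke and Luo \cite{JKL21} subtracts a degree-based estimate of the mean from each entry of the adjacency matrix, and sums the products of the residuals around triangles. Yuan, Hossain and Shang \cite{YHS23} derived two tests for weighted networks from these products. The Weighted Signed-Triangle (WST) test uses their self-normalized sum, and the EL test applies Owen's empirical likelihood \cite{O90,O01} to them. The main theorem of \cite{YHS23} states that the EL statistic is asymptotically $\chi^2_1$ under the null hypothesis.

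The difficulty is that the centering involves $n$ estimated parameters. The existing proofs expand the resulting error and estimate the pieces one at a time. In \cite{YHS23} this is done three times: for the sum of the errors, for their sum of squares, and for their maximum. Binary networks are treated by term-by-term expansions in \cite{JKL21} and in the later work \cite{JKTW25}. These two papers allow severe degree heterogeneity, which is outside the setting of \cite{YHS23} and of this paper.

We use the same kind of expansion, but no piece needs its own estimate. Each piece is described by a triangle from which some sides have been deleted and to which some pendant edges have been attached. A deleted side costs a factor $1/n$ and accounts for exactly one connected component, whose position can be chosen in $n$ ways. These factors cancel. The oddness of the number three then saves a factor $\sqrt{np_n}$, where $np_n$ is the order of the expected degrees. So the error is $O_P(np_n)$, while the main term has order $(np_n)^{3/2}$. The same bound controls the sum, the sum of squares and the maximum, and it remains useful under the alternative.

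The theorems are those of \cite{YHS23}; the contribution here is the proof, and in particular the uniform treatment of the error in Lemma \ref{lem:rem}. The tools are classical. Lemma \ref{lem:count} is a count of the kind used in Wigner's moment method \cite[Section 2.1]{AGZ10}, and indexing polynomials by small graphs is familiar from graph matrices \cite{AMP16}. Lemma \ref{lem:clt} uses the martingale method, as do \cite{GL17,JKL21,YHS23}. Lemma \ref{lem:el} is an elementary form of Owen's quadratic approximation; see \cite{HMV09,PS13} for general versions that allow estimated parameters. The only result we quote is the martingale central limit theorem.

Section \ref{sec:main} describes the model and states the theorems. Section \ref{sec:proof} contains the proofs.

\medskip
\noindent{\bf Notation:} The symbols $O,o,\Theta,\omega,O_P,o_P$ have their usual meanings as $n\to\infty$, and $\Rightarrow$ is convergence in distribution. Let $[n]=\{1,\dots,n\}$. The letters $\alpha,\beta$ range over the $N=\binom n3$ triples $i<j<k$ in $[n]$. For an array $x=(x_\alpha)$, let $\|x\|^2=\sum_\alpha x_\alpha^2$ and $\|x\|_\infty=\max_\alpha|x_\alpha|$. The constant $C$ may change from line to line, but does not depend on $n$ or on the nodes.

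\section{Main results}\label{sec:main}

The network is a symmetric $n\times n$ matrix $A$ with zero diagonal, drawn from the following model of \cite{YHS23}.

\begin{Definition}\label{def}
Fix an integer $k_0\ge2$ and a constant $\theta$, and let $M_{ab}=k_0I[a=b]-1$ for $a,b\in[k_0]$. Let $W=(w_1,\dots,w_n)$ have positive entries, and let the labels $Z=(Z_1,\dots,Z_n)$ be independent and uniform on $[k_0]$. In the model $\mathcal G(p_n,W,\theta,\tau)$ we have $A_{ij}=\xi_{ij}B_{ij}$ for $i<j$. The $\xi_{ij}$ are independent Bernoulli$(p_n)$ variables, independent of $(B,Z)$. Given $Z$, the $B_{ij}$ are independent, have uniformly bounded tenth moments, and satisfy
\[
\E[B_{ij}\mid Z]=w_iw_j(\theta+\tau M_{Z_iZ_j}).
\]
\end{Definition}

The moment bound is read conditionally on $Z$, as it is in the proofs of \cite{YHS23}. We will only need eighth moments. We allow $\tau$ to be any bounded sequence. The hypotheses are
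\[
H_0:\ \tau=0,\qquad\qquad H_1:\ \tau\ne0 .
\]

Two conditions are used in \cite{YHS23} without being listed in the theorems, and we regard them as part of the model:
\begin{equation}\label{nondeg}
\theta>0,\qquad\text{and, under $H_0$,}\qquad
\sigma_n^2:=\sum_{i<j<k}\sigma_{ij}^2\sigma_{jk}^2\sigma_{ki}^2=\Theta\big((np_n)^3\big),
\end{equation}
where $\sigma_{ij}^2=\Var(A_{ij}\mid Z)$. The first makes the expected total weight positive, so that the square root below is defined with high probability. For the second, note that under $H_0$
\[
\sigma_{ij}^2=p_n\Var(B_{ij}\mid Z)+p_n(1-p_n)(w_iw_j\theta)^2 .
\]
For the $w_i$ considered below, it therefore holds whenever $\limsup p_n<1$ or the variances of the $B_{ij}$ are bounded away from zero. Some such condition is necessary: if $p_n=1$, $w_i=1$ and $B_{ij}=\theta$, then all the $T_{ijk}$ below equal $(\theta/n)^3$, and both null limits fail.

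Let $d_i=\sum_jA_{ij}$, $d=\sum_id_i$, $b_i=d_i/\sqrt d$ and
\[
T_{ijk}=(A_{ij}-b_ib_j)(A_{jk}-b_jb_k)(A_{ki}-b_kb_i).
\]
The WST statistic is $\mathcal T_n=\sum_\alpha T_\alpha/\|T\|$. The statistics may be defined arbitrarily when $d\le0$ or $\|T\|=0$. The proofs show that these events have vanishing probability.

\begin{Theorem}\label{thm:wst0}
Let $A\sim\mathcal G(p_n,W,\theta,\tau)$, where $np_n=\omega(1)$ and all $w_i$ lie in a fixed interval $[c_1,c_2]\subset(0,\infty)$. Under $H_0$, $\mathcal T_n\Rightarrow\mathcal N(0,1)$.
\end{Theorem}

The WST test compares $|\mathcal T_n|$ with a normal quantile.

\begin{Theorem}\label{thm:wst1}
Let $p_n$ and $W$ be as in Theorem \ref{thm:wst0}. If $(np_n)^{3/2}(k_0-1)|\tau|^3=\omega(1)$, then $|\mathcal T_n|\to\infty$ in probability. Hence the WST test is consistent at every fixed level.
\end{Theorem}

The empirical likelihood ratio is
\[
\mathcal R_n=\max\Big\{\prod_\alpha N\pi_\alpha\ \Big|\ \pi_\alpha\ge0,\ \sum_\alpha\pi_\alpha=1,\ \sum_\alpha\pi_\alpha T_\alpha=0\Big\},
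\]
with $\mathcal R_n=0$ if no weights satisfy the constraints. The next statement is the main theorem of \cite{YHS23}.

\begin{Theorem}\label{thm:el0}
Let $p_n$ and $W$ be as in Theorem \ref{thm:wst0}. Under $H_0$, $-2\log\mathcal R_n\Rightarrow\chi_1^2$.
\end{Theorem}

The EL test compares $-2\log\mathcal R_n$ with a $\chi^2_1$ quantile.

\begin{Theorem}\label{thm:el1}
Under the assumptions of Theorem \ref{thm:wst1}, $-2\log\mathcal R_n\to\infty$ in probability. Hence the EL test is consistent at every fixed level.
\end{Theorem}

\section{Proof of main results}\label{sec:proof}

Write $p=p_n$ and $m=np$. Then $m\to\infty$, and we may assume $1\le m\le n$. We condition on $Z$ throughout, so $\E$ and $O_P$ refer to the conditional law along an arbitrary sequence of label vectors. A limit that holds along every such sequence is uniform in the labels, and so holds unconditionally. (If the $A_{ij}$ are taken to be independent under $H_0$, as in \cite{YHS23}, the null proofs can be read without any conditioning.)

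Let
\[
\eta_{ij}=\E A_{ij},\qquad X_{ij}=A_{ij}-\eta_{ij},\qquad \mu_i=\E d_i,\qquad \mu=\E d .
\]
Then $X_{ii}=0$, the $X_{ij}$ with $i<j$ are independent and centered, and Definition \ref{def} gives
\begin{equation}\label{mom}
|\mu_i|\le Cm,\qquad\qquad \E|X_{ij}|^r\le Cp\quad(1\le r\le8).
\end{equation}
The departure of the means from the degree-based fit is measured by
\[
S_{ij}=\eta_{ij}-\frac{\mu_i\mu_j}{\mu},\qquad\qquad \gamma=n\max_{i\ne j}|S_{ij}| .
\]
Split each signed triangle into noise, signal and a remainder:
\[
T_{ijk}=U_{ijk}+V_{ijk}+R_{ijk},\qquad U_{ijk}=X_{ij}X_{jk}X_{ki},\qquad V_{ijk}=S_{ij}S_{jk}S_{ki}.
\]

We state four lemmas here and prove them in subsection \ref{sec:lemmas}. For the first, a \emph{labelling} of a graph $H$ is a map $\phi$ from its vertices to $[n]$, not necessarily injective. Let $X_\phi$ be the product of $X_{\phi(u)\phi(v)}$ over the edges $\{u,v\}$ of $H$. Call $\phi$ \emph{admissible} if it maps at most four edges to any one pair of nodes.

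\begin{Lemma}\label{lem:count}
Let $H$ be a fixed graph with $\ell$ edges and $c$ connected components, isolated vertices included. Then
\[
\sum_{\phi,\psi\ \mathrm{admissible}}\big|\E[X_\phi X_\psi]\big|\le C\big(n^c\,m^{\lfloor \ell/2\rfloor}\big)^2 .
\]
\end{Lemma}

\begin{Lemma}\label{lem:rem}
If $\mu=\Theta(nm)$, then $\big|\sum_\alpha R_\alpha\big|+\|R\|=O_P(m+\gamma m+\gamma^2)$.
\end{Lemma}

\begin{Lemma}\label{lem:clt}
If $\sigma_n^2=\Theta(m^3)$, then
\[
\frac{\sum_\alpha U_\alpha}{\sigma_n}\Rightarrow\mathcal N(0,1),\qquad
\frac{\|U\|}{\sigma_n}=1+o_P(1),\qquad \frac{\|U\|_\infty}{\sigma_n}=o_P(1).
\]
\end{Lemma}

\begin{Lemma}\label{lem:el}
Let $T$ be any nonzero real array, and let $\epsilon=\|T\|_\infty/\|T\|$.
\begin{enumerate}
\item[(a)] If $\epsilon|\mathcal T_n|\le\frac12$, then $\big|-2\log\mathcal R_n-\mathcal T_n^2\big|\le2\epsilon|\mathcal T_n|^3$.
\item[(b)] In all cases, $-2\log\mathcal R_n\ge|\mathcal T_n|-\frac12$.
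\end{enumerate}
\end{Lemma}

\subsection{Proof of Theorems \ref{thm:wst0} and \ref{thm:el0}}

Let $s=\sum_iw_i=\Theta(n)$. Under $H_0$ we have $\eta_{ij}=p\theta w_iw_j$ for $i\ne j$. Hence, uniformly in $i$,
\[
\mu_i=p\theta w_is\,(1+O(1/n)),\qquad \mu=p\theta s^2(1+O(1/n))=\Theta(nm).
\]
It follows that $S_{ij}=O(p/n)$ and $\gamma=O(1)$. Thus $\sum_\alpha|V_\alpha|\le\gamma^3=O(1)$, and Lemma \ref{lem:rem} and \eqref{nondeg} give
\[
\Big|\sum_\alpha(T_\alpha-U_\alpha)\Big|+\|T-U\|=O_P(m)=o_P(\sigma_n).
\]
Since $\|T-U\|_\infty\le\|T-U\|$, all three conclusions of Lemma \ref{lem:clt} hold with $T$ in place of $U$. Therefore $\mathcal T_n\Rightarrow\mathcal N(0,1)$ and $\epsilon=o_P(1)$. By Lemma \ref{lem:el}(a),
\[
-2\log\mathcal R_n=\mathcal T_n^2+o_P(1)\Rightarrow\chi_1^2 . \tag*{\qed}
\]

\subsection{Proof of Theorems \ref{thm:wst1} and \ref{thm:el1}}

Let $\nu=m|\tau|$. The assumption says that $\nu/\sqrt m\to\infty$; in particular $1/n=o(|\tau|)$. Let $s_r=\sum_iw_i^r$. By Chebyshev's inequality, with probability $1-o(1)$ the labels satisfy
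\begin{equation}\label{bal}
\Big|\sum_{i:Z_i=a}w_i^r-\frac{s_r}{k_0}\Big|\le n^{2/3}\qquad(a\in[k_0],\ r=1,2).
\end{equation}
It is enough to consider sequences of label vectors with this property.

By \eqref{bal}, $\sum_jw_jM_{Z_iZ_j}=O(n^{2/3})$. Hence, uniformly in $i\neq j$,
\[
\mu_i=p\theta w_is_1(1+o(|\tau|)),\qquad \mu=p\theta s_1^2(1+o(|\tau|)),\qquad S_{ij}=p\tau w_iw_j\big(M_{Z_iZ_j}+o(1)\big).
\]
So $\mu=\Theta(nm)$ and $\gamma=O(\nu)$. The matrix $M$ has eigenvalue $k_0$ with multiplicity $k_0-1$, and its remaining eigenvalue is $0$. Grouping the nodes by label and using \eqref{bal} with $r=2$, we obtain
\[
6\sum_\alpha V_\alpha=(p\tau)^3\Big(\frac{s_2^3}{k_0^3}\operatorname{tr}(M^3)+o(n^3)\Big)=(p\tau)^3\big((k_0-1)s_2^3+o(n^3)\big).
\]
Thus $|\sum_\alpha V_\alpha|=\Theta(\nu^3)$.

Everything else is of smaller order. First, $\|V\|\le n^{3/2}(\gamma/n)^3=o(\nu^3)$. Next, the $U_\alpha$ are centered and uncorrelated, so $\E(\sum_\alpha U_\alpha)^2=\E\|U\|^2=O(m^3)=o(\nu^6)$. Finally, the bound in Lemma \ref{lem:rem} is $O_P(m+\nu m+\nu^2)=o_P(\nu^3)$. Hence $\sum_\alpha T_\alpha=\sum_\alpha V_\alpha+o_P(\nu^3)$ and $\|T\|=o_P(\nu^3)$, so $|\mathcal T_n|\to\infty$ in probability. By Lemma \ref{lem:el}(b), the same is true of $-2\log\mathcal R_n$. \qed

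\subsection{Proof of lemmas}\label{sec:lemmas}

\subsubsection{Proof of Lemma \ref{lem:count}}

View $(\phi,\psi)$ as a labelling of two disjoint copies of $H$. Sort these labellings into classes according to which vertices receive equal labels. The number of classes depends only on $H$. Within one class the image of the two copies is, up to isomorphism, a fixed graph $G$. Say that $G$ has $v$ vertices, $e$ distinct edges and $q\le 2c$ components. The class has at most $n^v$ members.

The expectation vanishes unless $G$ has no loops and each of its edges is covered at least twice. In that case $e\le\ell$. No edge is covered more than eight times, so $|\E[X_\phi X_\psi]|\le Cp^e$ by \eqref{mom}. Since $v\le e+q$, the class contributes at most
\[
Cn^vp^e\le Cn^qm^e .
\]
If $q<2c$, then $n^qm^e\le n^{2c-1}m^\ell\le n^{2c}m^{\ell-1}$, and $\ell-1\le2\lfloor\ell/2\rfloor$. If $q=2c$, the two copies have disjoint images. Each copy must then cover its own image twice, so $e\le2\lfloor\ell/2\rfloor$. In both cases the contribution is at most $Cn^{2c}m^{2\lfloor\ell/2\rfloor}$. \qed

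\subsubsection{Proof of Lemma \ref{lem:rem}}

By \eqref{mom}, $\Var(d)\le Cnm$. Hence $d/\mu\to1$ in probability, and the scalars $\rho=nm/d$ and $\zeta=(d-\mu)/n$ are $O_P(1)$. Let $z_i=d_i-\mu_i=\sum_lX_{il}$. Substituting $b_ib_j=(\mu_i+z_i)(\mu_j+z_j)/d$ gives the identity
\begin{equation}\label{six}
A_{ij}-b_ib_j=X_{ij}+S_{ij}+\rho\zeta\,\frac{\mu_i\mu_j}{m\mu}-\rho\,\frac{\mu_j}{nm}\,z_i-\rho\,\frac{\mu_i}{nm}\,z_j-\rho\,\frac{1}{nm}\,z_iz_j .
\end{equation}
Set aside the factors $\rho$ and $\zeta$. Each term is then a deterministic coefficient times a random factor. We draw $X_{ij}$ as the side $ij$ of a triangle, and each $z_i$ as an edge from the corner $i$ to a new leaf:
\begin{center}
\begin{tabular}{|l|c|c|l|}
\hline
term of \eqref{six} & coefficient & random factor & edges drawn\\
\hline
first & $1$ & $X_{ij}$ & the side $ij$\\
second & $O(\gamma/n)$ & $1$ & none\\
third & $O(1/n)$ & $1$ & none\\
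fourth, fifth & $O(1/n)$ & $z_i$ or $z_j$ & one pendant edge\\
sixth & $O(1/(nm))$ & $z_iz_j$ & two pendant edges\\
\hline
\end{tabular}
\end{center}

Multiplying \eqref{six} around the triangle $\alpha=(i,j,k)$ gives one product for each way of choosing a term on each of the three sides. Two of these products are $U_\alpha$ and $V_\alpha$, and the others add up to $R_\alpha$. Fix any one of the others. It equals $P_\alpha$ times a monomial in $\rho,\zeta$ that does not depend on $\alpha$, where $P_\alpha$ is the product of the three coefficients and the three random factors. It suffices to show that
\begin{equation}\label{goal}
\sum_{\alpha,\beta}\big|\E[P_\alpha P_\beta]\big|\le C(m+\gamma m+\gamma^2)^2,
\end{equation}
because the left side bounds both $\E(\sum_\alpha P_\alpha)^2$ and $\E\|P\|^2$.

Let $c\ge1$ be the number of sides that do not use the first term. Of these, let $h\le2$ use the second term and let $g$ use the sixth. Let $H$ be the graph formed by the three corners and the edges in the table. Deleting $c\ge 1$ sides from a triangle leaves $c$ components, and attaching leaves does not change this number. So $H$ has $c$ components, and by the table it has $\ell\le3-h+g$ edges. Writing out each $z$ as a sum, we get
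\[
P_\alpha=a_\alpha\sum_\phi X_\phi,\qquad |a_\alpha|\le C\gamma^hn^{-c}m^{-g},
\]
where $a_\alpha$ is deterministic and $\phi$ runs over the labellings of $H$ that give the three corners the labels $i,j,k$. Different triples $\alpha$ use different labellings. All these labellings are admissible, since every edge of $H$ meets a corner, the corners have distinct labels, and each corner has degree at most two.

By Lemma \ref{lem:count}, the square root of the left side of \eqref{goal} is at most
\[
C\gamma^hn^{-c}m^{-g}\cdot n^cm^{\lfloor(3-h+g)/2\rfloor}\le C\gamma^hm^{\lfloor(3-h)/2\rfloor}.
\]
For $h=0,1,2$ the right side is $Cm$, $C\gamma m$, $C\gamma^2$, respectively. This proves \eqref{goal}. \qed

\subsubsection{Proof of Lemma \ref{lem:clt}}

We use the martingale central limit theorem in its Lyapunov form.

\begin{Proposition}[{\cite[Corollary 3.1 and the remarks following it]{HH80}}]\label{prop:mart}
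For each $n$, let $(Y_{n,k})_{k\le n}$ be martingale differences for a filtration $(\mathcal F_{n,k})$. If $\sum_k\E[Y_{n,k}^2\mid\mathcal F_{n,k-1}]\to1$ in probability and $\sum_k\E Y_{n,k}^4\to0$, then $\sum_kY_{n,k}\Rightarrow\mathcal N(0,1)$.
\end{Proposition}

Two triangles that share exactly one, two or three nodes have six, five or three distinct edges. So by \eqref{mom},
\[
\Lambda:=\sum_{\alpha\cap\beta\ne\emptyset}\E[U_\alpha^2U_\beta^2]\le C(n^5p^6+n^4p^5+n^3p^3)=o(m^6)=o(\sigma_n^4).
\]
Disjoint triangles are independent. Hence $\|U\|^2$ has mean $\sigma_n^2$ and variance at most $\Lambda$. Also $\E\|U\|_\infty^4\le\sum_\alpha\E U_\alpha^4\le\Lambda$. This proves the second and third claims.

For the first, let $\mathcal F_k$ be generated by the $X_{ij}$ with $i,j\le k$. The variables $D_k=\sum_{i,j:\,i<j<k}U_{ijk}$ are martingale differences with sum $\sum_\alpha U_\alpha$, and
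\[
\sum_k\E[D_k^2\mid\mathcal F_{k-1}]=\sum_{i<j}X_{ij}^2\sum_{k>j}\sigma_{jk}^2\sigma_{ki}^2 .
\]
The right side is a sum of independent terms. It has mean $\sigma_n^2$ and variance at most $Cn^2p(np^2)^2=o(\sigma_n^4)$.

Each summand $U_{ijk}$ of $D_k$ has a factor $X_{ij}$ that occurs in no other summand. So only products of the form $U_\alpha^2U_\beta^2$ contribute to $\E D_k^4$, and $\sum_k\E D_k^4\le3\Lambda=o(\sigma_n^4)$. Now apply Proposition \ref{prop:mart} to $D_k/\sigma_n$. \qed

\subsubsection{Proof of Lemma \ref{lem:el}}

Let $x=T/\|T\|$ and $t=\mathcal T_n$, so that $\sum_\alpha x_\alpha=t$, $\sum_\alpha x_\alpha^2=1$ and $\|x\|_\infty=\epsilon\le1$. For $|y|\le\frac12$ we have $|\log(1+y)-y+y^2/2|\le|y|^3$. Hence, whenever $\epsilon|\lambda|\le\frac12$,
\begin{equation}\label{taylor}
L(\lambda):=\sum_\alpha\log(1+\lambda x_\alpha)\qquad\text{satisfies}\qquad \Big|L(\lambda)-\lambda t+\frac{\lambda^2}2\Big|\le\epsilon|\lambda|^3 .
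\end{equation}

If $\pi$ satisfies the constraints, then the numbers $N\pi_\alpha(1+\lambda x_\alpha)$ are nonnegative and have average one. Their product is therefore at most one, which gives $-\log\mathcal R_n\ge L(\lambda)$. Taking $\lambda=\pm\frac12$ with the sign of $t$ proves (b). Taking $\lambda=t$ proves the lower bound in (a).

For the upper bound in (a), let $\pi_\alpha=(1-tx_\alpha)/(N-t^2)$. These weights satisfy the constraints, because $1-tx_\alpha\ge\frac12$, $\sum_\alpha(1-tx_\alpha)=N-t^2$ and $\sum_\alpha(1-tx_\alpha)x_\alpha=0$. By \eqref{taylor},
\[
-\log\mathcal R_n\le-L(-t)+N\log\Big(1-\frac{t^2}N\Big)\le\Big(\frac{3t^2}{2}+\epsilon|t|^3\Big)-t^2=\frac{t^2}2+\epsilon|t|^3 . \tag*{\qed}
\]

\begin{thebibliography}{99}

\bibitem{AMP16} Ahn, K., Medarametla, D. and Potechin, A. (2016). Graph matrices: norm bounds and applications. arXiv:1604.03423.

\bibitem{AGZ10} Anderson, G. W., Guionnet, A. and Zeitouni, O. (2010). \emph{An Introduction to Random Matrices}. Cambridge University Press.

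\bibitem{GL17} Gao, C. and Lafferty, J. (2017). Testing for global network structure using small subgraph statistics. arXiv:1710.00862.

\bibitem{HH80} Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem{HMV09} Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. \emph{Ann. Statist.} {\bf 37}, 1079--1111.

\bibitem{JKL21} Jin, J., Ke, Z. T. and Luo, S. (2021). Optimal adaptivity of signed-polygon statistics for network testing. \emph{Ann. Statist.} {\bf 49}, 3408--3433.

\bibitem{JKTW25} Jin, J., Ke, Z. T., Tang, J. and Wang, J. (2025). Network goodness-of-fit for the block-model family. arXiv:2502.08609.

\bibitem{O90} Owen, A. B. (1990). Empirical likelihood ratio confidence regions. \emph{Ann. Statist.} {\bf 18}, 90--120.

\bibitem{O01} Owen, A. B. (2001). \emph{Empirical Likelihood}. Chapman \& Hall/CRC.

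\bibitem{PS13} Peng, H. and Schick, A. (2013). Empirical likelihood approach to goodness of fit testing. \emph{Bernoulli} {\bf 19}, 954--981.

\bibitem{YHS23} Yuan, M., Hossain, S. and Shang, Z. (2023). Empirical likelihood test for community structure in networks. arXiv preprint, July 2023.

\end{thebibliography}

\end{document}
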